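# A square-root barrier for graph-local splitting iterations and preconditioners for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Hermitian and skew-Hermitian splitting (AHSS) method of Bai and Golub converges at a rate governed by the fourth root of a condition number, provided that a shifted Schur complement is inverted at each step. We ask whether such a gain can always be had at the price of sparse sweeps. We consider linear computations that pass numbers along the edges of the graph of the problem, in any order that is independent of the right-hand side. Their coefficients may be precomputed from the whole matrix at no charge. We assume that the coefficients and the work per unknown remain bounded as the dimension grows. For each fixed $\kappa\ge2$, we exhibit saddle-point problems with at most four nonzeros per row whose Schur complements have order $n$ and condition number at most $\kappa$. As $n\to\infty$, every such computation needs at least $cn\sqrt\kappa\log(1/\varepsilon)$ operations to reach relative error $\varepsilon\le1/9$ for a Gaussian right-hand side, where $c>0$ is an absolute constant. The conjugate gradient method attains this order. The bound covers relaxation methods and coarse corrections of dimension $o(n)$. It also covers all Krylov subspace methods preconditioned by incomplete factors of bounded level with bounded entries and reciprocal pivots.

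*Keywords:* saddle-point problem; splitting iteration method; incomplete factorization; Krylov subspace method; lower bound; expander graph.

## 1. Introduction

We study the amount of work needed to solve a sparse saddle-point problem

$$
\begin{bmatrix}B&E\\-E^T&O\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$

where $B$ is symmetric positive definite and $E$ has full column rank $n$. We write $S=E^TB^{-1}E$ for the Schur complement. For applications and solution methods, see Benzi *et al.* (2005).

Bai & Golub (2007) introduced the AHSS iteration for (1.1), a two-parameter version of the method of Bai *et al.* (2003); see also Bai (2009). It involves parameters $\alpha,\beta>0$ and a symmetric positive-definite matrix $C$. Its optimal convergence factor is $(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$, where $\kappa$ is the condition number of $C^{-1}S$. The corresponding factor for the conjugate gradient (CG) method contains $\kappa^{1/2}$. However, every AHSS step solves a system with the matrix

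$$
M=\beta C+\alpha^{-1}S.\tag{1.2}
$$

Bai and Golub proposed choosing $C$ so that $M$ is diagonal or a product of triangular factors, and they asked for effective inner iterations. This leads to a question that concerns all splitting methods. Can triangular solves, well-chosen orderings and inner iterations improve on the square root for general sparse problems, once all of the work is counted?

For special problems they can. Two sweeps solve a tridiagonal system. For the model Poisson problem, modified incomplete factorization yields the fourth root (Gustafsson, 1978), and multigrid removes the dependence on $\kappa$. Every graph Laplacian has a sparse approximate Cholesky factor (Kyng & Sachdeva, 2016). For general matrices, the comparison is largely empirical; see Tunnell & Gleich (2025).

The known lower bounds do not settle the question. The classical bound of order $\sqrt\kappa\log(1/\varepsilon)$ concerns methods that see the matrix only through products with vectors (Nemirovsky & Yudin, 1983; Chou, 1987). The bounds for coordinate and incremental methods also restrict how the method may depend on the problem data (Arjevani & Shamir, 2016; Woodworth & Srebro, 2016). Those of Scaman *et al.* (2017) count parallel time in a network, not operations. Lipton *et al.* (1979) treat exact elimination, and Kyng & Zhang (2017) give reductions between classes of systems. The determinant argument of Morgenstern (1973) does apply to a known matrix, but it gives only a logarithm of $\kappa$.

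In this paper, we answer the question negatively for *graph-local* methods. Such a method knows the whole matrix and is charged only when it passes a number along an edge of the graph. We prove that on a family of problems with $\operatorname{cond}(S)\le\kappa$, a method that passes $kn$ numbers leaves a relative error of at least

$$
\tfrac13\exp\left(-c_0k/\sqrt\kappa\right)\tag{1.3}
$$

for a Gaussian right-hand side, with probability tending to one. Here $\kappa$ and $k$ are fixed and $n\to\infty$. The order of the operations must not depend on the right-hand side. The coefficients, and the storage and work per unknown, must have some bound independent of $n$. The constant $c_0$ does not depend on that bound. As CG matches (1.3) up to constants, it is worst-case optimal in this class.

Counting the nonzeros of the computed approximate inverse cannot prove (1.3), since two sweeps along a spanning tree already couple all unknowns. We use expansion to show that most paths of length a large multiple of $k$ cannot be traversed in the order in which the method uses their edges. Information may still travel between the ends of such a path around long cycles, and triangular solves may amplify it exponentially. The main step is to show that this does not help. We run the method on a covering graph, built from its order of operations, on which a whole block of the computed matrix is exactly zero.

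Section 2 defines the methods and the test problems. Section 3 proves the lower bound in the Frobenius norm, and Section 4 extends it to individual right-hand sides and Krylov subspace methods. Section 5 applies it to AHSS. Section 6 treats generalized saddle-point problems and matrix functions, and Section 7 concludes.

## 2. The graph-local iterations

All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean (spectral), Frobenius and trace norms, and $\|z\|_S=(z^TSz)^{1/2}$.

Let $G$ be a simple graph with $n$ vertices. Each vertex $v$ owns some registers. Initially one of them holds $g_v$ and the others hold zero. A *program* is a list of instructions

$$
\xi\leftarrow\omega\xi+\omega'\xi',\tag{2.1}
$$

where $\omega,\omega'$ are real constants, and $\xi,\xi'$ are distinct registers owned by the same vertex or by adjacent vertices. In the latter case the instruction is a *transfer*. At the end, $z_v$ is read from a designated register of $v$. Thus $z=Xg$, and we call $X$ the *matrix of the program*.

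**Definition 2.1** Let $k$ be a positive integer and $\Lambda\ge1$. A $(k,\Lambda)$-*program* has at most $kn$ transfers, at most $\Lambda n$ registers and at most $\Lambda n$ instructions. All of its coefficients have modulus at most $\Lambda$.

We next describe the test problems. Fix an integer $d\ge3$ and a number $\lambda_0<d$, and put $q=d-1$. We fix a sequence of $d$-regular graphs $G$ of increasing orders $n$, with adjacency matrices $W$, such that

$$
\operatorname{girth}(G)\to\infty,\qquad\left\|W-\tfrac dn\mathbf 1\mathbf 1^T\right\|\le\lambda_0 .\tag{2.2}
$$

Such sequences exist whenever $2\sqrt q<\lambda_0<d$. Indeed, a random regular graph satisfies the second condition with probability tending to one (Friedman, 2008). Its girth exceeds any given number with probability bounded away from zero (Bollobás, 1980). For suitable $d$, the non-bipartite graphs of Lubotzky *et al.* (1988) are explicit examples. All limits below are taken along the sequence, and all results apply equally to its subsequences.

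Fix $\kappa\ge2$, put $\eta=d/\sqrt{\kappa-1}$, and consider (1.1) with

$$
B=I,\qquad E=\begin{bmatrix}W\\ \eta I\end{bmatrix},\qquad f=0,\qquad S=W^2+\eta^2I.\tag{2.3}
$$

The second block of the solution is $z_*=S^{-1}g$. The spectrum of $S$ lies in $[\eta^2,\eta^2+d^2]$, so $\operatorname{cond}(S)\le\kappa$. Each vertex carries two components of $y$ and one of $z$. For $d=3$, the matrix in (1.1) has at most four nonzeros per row, and $S$ has at most seven.

**Definition 2.2** A sequence of $n\times n$ matrices $X$ has *cost at most* $k$ if, for some $\Lambda$ independent of $n$, each $X$ is the sum of the matrix of a $(k,\Lambda)$-program on $G$ and a matrix of rank $o(n)$.

The following observations show what the definition includes.

(i) Multiplication by $S$ has cost at most $2d$. Costs add under composition, and linear combinations of stored vectors need no transfers.

(ii) Let $L$ be triangular in some ordering of the vertices, with $L_{uv}=0$ when $\operatorname{dist}(u,v)>\ell$. Suppose that its entries and reciprocal diagonal entries are bounded independently of $n$. Substitution, with each operand relayed along a shortest path, shows that $L^{-1}$ has cost at most $\ell d^{\ell+1}$. No bound on $\|L^{-1}\|$ is needed. This covers Gauss–Seidel, SOR and SSOR sweeps, and incomplete Cholesky or LU factors of any fixed level. The ordering and the entries may change from sweep to sweep.

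(iii) Sparse operations with longer range, as in multilevel cycles, are charged the distances spanned by their nonzeros.

(iv) One may insert steps $x\leftarrow x+Rx$ on the vector $x$ of all registers, with arbitrary matrices $R$ whose ranks sum to $o(n)$. By telescoping, they change $X$ by rank $o(n)$. This covers deflation and exact coarse solves of dimension $o(n)$, as well as $o(n)$ exceptional coefficients of any size.

## 3. Convergence analysis

We first write a $(k,\Lambda)$-program as a triangular system. Introduce one unknown for the initial content of each register. For each instruction (2.1), introduce two more for the contents of $\xi$ and $\xi'$ after it. There are at most $3\Lambda n$ unknowns, and

$$
X=Q^TF^{-1}P,\qquad F=I-N,\tag{3.1}
$$

where $N$ is strictly lower triangular, and the columns of $P$ and $Q$ are the coordinate vectors of the inputs and outputs.

Each unknown is read by at most one instruction. Hence, up to permutations and zero rows and columns, $N$ is a direct sum of blocks $\left[\begin{smallmatrix}\omega&\omega'\\0&1\end{smallmatrix}\right]$. It follows that $\det F=1$ and $\|F\|\le3\Lambda$. Every unknown belongs to a vertex, and the nonzero entries of $F$, $P$ and $Q$ join equal or adjacent vertices.

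The norm of $X$ can be exponentially large in $n$. For $s\ge1$, we therefore work with

$$
\Phi(X)=s^2X(s^2I+X^TX)^{-1},\qquad\Psi(X)=X^TX(s^2I+X^TX)^{-1}.
$$

Note that $\|\Phi(X)\|\le s/2$. The matrices $\Phi(X)/s$ and $I-\Psi(X)$ form the second block column of

$$
\begin{bmatrix}I&-X/s\\X^T/s&I\end{bmatrix}^{-1}.
$$

This inverse of a shifted skew-symmetric matrix has norm at most one. The resolvent identity thus gives, for all $n\times n$ matrices $X$ and $Y$,

$$
\max\left\{s^{-1}\|\Phi(X)-\Phi(Y)\|_*,\ \|\Psi(X)-\Psi(Y)\|_*\right\}\le\min\left\{4\operatorname{rank}(X-Y),\ 2n\|X-Y\|\right\}.\tag{3.2}
$$

The next lemma counts small singular values by means of a determinant, a device due to Lück (1994).

**Lemma 3.1** Let $\Lambda,s\ge1$ and $\epsilon>0$. The following hold for every $(k,\Lambda)$-program on every graph with $n$ vertices.

(a) $X$ is the sum of a matrix of rank at most $\epsilon n$ and a matrix whose norm is bounded in terms of $\Lambda$ and $\epsilon$.

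(b) There are polynomial expressions $\Phi_0,\Psi_0$ in $F,P,Q$ and their transposes, whose form depends only on $\Lambda,s,\epsilon$, such that

$$
\|\Phi(X)-\Phi_0\|_*\le\epsilon n,\qquad\|\Psi(X)-\Psi_0\|_*\le\epsilon n.
$$

*Proof.* Suppose that $F$ has $j$ singular values below $\tau\in(0,1)$. Then $1=\det F\le\tau^j(3\Lambda)^{3\Lambda n}$. We can therefore choose $\tau$, depending only on $\Lambda$ and $\epsilon/s$, so that $j\le\epsilon n/(12s)$. Put

$$
Y_1=Q^T\chi(F^TF)F^TP,\qquad\chi(x)=1/\max\{x,\tau^2\}.
$$

Then $\operatorname{rank}(X-Y_1)\le j$ and $\|Y_1\|\le1/\tau$. With $s=1$ this proves (a).

Replace $\chi$ by a sufficiently close polynomial approximation on $[0,9\Lambda^2]$. This gives a matrix $Y_2$ with $\|Y_1-Y_2\|\le\min\{1,\epsilon/(6s)\}$. By (3.2), passing from $X$ to $Y_2$ changes each of $\Phi$ and $\Psi$ by at most $2\epsilon n/3$ in trace norm. Finally, in $\Phi(Y_2)$ and $\Psi(Y_2)$, replace $1/(s^2+x)$ by a sufficiently close polynomial approximation on $[0,(1+1/\tau)^2]$. □

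Now consider a $(k,\Lambda)$-program on $G$. For large $n$, its instructions can be divided into

$$
m=25k
$$

consecutive *stages*, each containing at most $n/24$ transfers. We fix such a division. An edge is *active* in a stage if some transfer of that stage uses it, in either direction.

A path $v_0,\dots,v_t$ is *open* if there are stages $i_1\le\dots\le i_t$ such that the edge $v_{j-1}v_j$ is active in stage $i_j$ for each $j$. Otherwise it is *blocked*. For fixed $t\ge1$ and large $n$, there are $nd_t$ ordered pairs $(u,v)$ at distance $t$, where $d_t=dq^{t-1}$. Each is joined by a unique shortest path from $u$ to $v$, and we call the pair open or blocked accordingly.

The following estimate is a form of the expander-walk argument of Ajtai *et al.* (1987).

**Lemma 3.2** There is a positive integer $h$, depending only on $d$ and $\lambda_0$, with the following property. For every fixed $t\ge t_0:=26hk$ and all large $n$, at least half of the pairs at distance $t$ are blocked.

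*Proof.* Let $W_j$ be the matrix that counts non-backtracking walks of length $j$. Then

$$
W_1=W,\qquad W_2=W^2-dI,\qquad W_{j+1}=WW_j-qW_{j-1}\quad(j\ge2).
$$

For real $\lambda$ with $|\lambda|\le\lambda_0$, the roots of $x^2-\lambda x+q$ have modulus at most some $x_0<q$. So the norm of $W_j$ on $\mathbf 1^\perp$ is $O(jx_0^j)$, and we choose $h$ so that the norm of $W_h$ there is at most $d_h/12$.

Let $V_i$ be the set of endpoints of the edges active in stage $i$, and let $\Pi_i$ be the coordinate projector onto $V_i$. Since $|V_i|\le n/12$ and $d/q\le3/2$,

$$
\|\Pi_iW_h\Pi_{i'}\|\le d_h/12+d_h/12\le q^h/4 .
$$

Put $\ell=26k$. On an open path of length $t_0=h\ell$, the vertices $v_0,v_h,\dots,v_{\ell h}$ lie in $V_{j_0},\dots,V_{j_\ell}$ for some $j_0\le\dots\le j_\ell$. There are at most $2^{m+\ell}$ such sequences. Each accounts for at most

$$
\mathbf 1^T\Pi_{j_0}W_h\Pi_{j_1}\cdots W_h\Pi_{j_\ell}\mathbf 1\le n(q^h/4)^\ell
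$$

paths. The number of open paths of length $t_0$ is therefore at most $2^{m-\ell}nq^{t_0}\le nd_{t_0}/2$.

Every path of length $t_0$ has $q^{t-t_0}$ extensions to length $t$, and every extension of a blocked path is blocked. □

The entries of $X$ at blocked pairs need not be small, because the program can use other routes. The next lemma shows that they become negligible as soon as a correction of small rank brings $X$ to moderate size. Comparing a computation with its lift to a covering graph is an idea from distributed computing (Angluin, 1980). Here the cover is constructed from the stages of the program.

**Lemma 3.3** Fix $k$, $\Lambda$ and $t\ge1$. For each graph of the sequence, let $X$ be the matrix of a $(k,\Lambda)$-program. If $\operatorname{rank}(X-Y)=o(n)$ and $\|Y\|_F^2=O(n)$, then

$$
\sum_{\substack{\operatorname{dist}(u,v)=t\\(u,v)\text{ blocked}}}|Y_{vu}|=o(n).
$$

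*Proof.* Let $\|Y\|_F^2\le cn$. Fix $s\ge1$, and take $\Phi_0,\Psi_0$ from Lemma 3.1 with $\epsilon=s^{-2}$. Let $n$ be so large that $\operatorname{rank}(X-Y)\le n/(4s^2)$.

*Step 1: approximation on $G$.* In terms of the singular values $\sigma_i$ of $Y$,

$$
\|Y-\Phi(Y)\|_*=\sum_i\frac{\sigma_i^3}{s^2+\sigma_i^2}\le\frac{cn}{2s},\qquad\operatorname{tr}\Psi(Y)\le\frac{cn}{s^2}.
$$

Together with (3.2), this gives

$$
\|Y-\Phi_0\|_*\le(c+2)n/s,\qquad\operatorname{tr}\Psi_0\le(c+2)n/s^2.\tag{3.3}
$$

*Step 2: the cover.* For each edge $uv$, consider the group of permutations of $\{1,\dots,m+1\}$ that preserve $\{1,\dots,i\}$ for every stage $i$ in which $uv$ is active. Choose $\pi_{uv}=\pi_{vu}^{-1}$ uniformly from this group, independently for different edges.

Let $\widetilde G$ have vertices $(v,a)$, $1\le a\le m+1$, and join $(u,a)$ to $(v,\pi_{uv}(a))$ for each edge $uv$. We call $a$ the *sheet*. Give each $(v,a)$ a copy of the registers of $v$, and replace each instruction by its $m+1$ lifts. This is a $(k,\Lambda)$-program on $\widetilde G$, and we mark its matrices with a tilde. For a matrix $Z$ indexed by the vertices of $\widetilde G$, let $[Z]$ be the block with rows in sheet $m+1$ and columns in sheet $1$.

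No instruction of stage $i$ connects a sheet $a\le i$ to a sheet $a'>i$. If the input is supported on sheet $1$, induction therefore shows that all registers on the sheets above $i$ are zero throughout stage $i$. Hence

$$
[\widetilde X]=O.\tag{3.4}
$$

For a pair $(u,v)$ at distance $t$, let $\delta_{uv}=1$ if the lift of its path starting at $(u,1)$ ends at $(v,m+1)$, and let $\delta_{uv}=0$ otherwise. We claim that

$$
\Pr(\delta_{uv}=1)\ge(m+1)^{-t}\quad\text{if $(u,v)$ is blocked}.\tag{3.5}
$$

Put $a_0=1$. Let $a_j$ be the first stage $i\ge a_{j-1}$ in which the $j$th edge of the path is active, or $m+1$ if there is none. As the path is blocked, $a_t=m+1$. The $j$th edge is inactive in all stages $i$ with $a_{j-1}\le i<a_j$, so $a_{j-1}$ and $a_j$ lie in the same orbit of its group. Its permutation thus maps $a_{j-1}$ to $a_j$ with probability at least $1/(m+1)$. The edges are distinct, and (3.5) follows by independence.

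*Step 3: comparison of the two graphs.* Each entry of $\Phi_0$ or $\Psi_0$ is a sum of weights of walks in $G$, whose lengths are bounded in terms of $\Lambda$ and $s$. The entries of $\widetilde\Phi_0$ and $\widetilde\Psi_0$ are the corresponding sums over lifted walks, with the same weights. When the girth is large, each such walk reduces to the shortest path between its ends by cancellation of backtracking steps. Since $\pi_{vu}=\pi_{uv}^{-1}$, cancellation does not change the end of the lift. For large $n$ and every choice of the permutations, we obtain

$$
\operatorname{tr}\widetilde\Psi_0=(m+1)\operatorname{tr}\Psi_0,\qquad[\widetilde\Phi_0]_{vu}=\delta_{uv}(\Phi_0)_{vu}\quad\text{if }\operatorname{dist}(u,v)=t.\tag{3.6}
$$

Lemma 3.1 also applies on $\widetilde G$. With (3.3) and (3.6), it gives

$$
\operatorname{tr}\Psi(\widetilde X)\le\psi:=(m+1)(c+3)n/s^2 .
$$

Use the singular value decomposition of $\widetilde X$ to write $\widetilde X-\Phi(\widetilde X)=Z_1+Z_2$, where $Z_1$ comes from the singular values below $s$ and $Z_2$ from the others. Then

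$$
\|Z_1\|\le s/2,\qquad\|Z_1\|_*\le s\psi,\qquad\operatorname{rank}Z_2\le2\psi .
$$

By (3.4), $[Z_2]=-[\Phi(\widetilde X)]-[Z_1]$. Thus $\|[Z_2]\|\le s$, however large $Z_2$ may be, and so $\|[Z_2]\|_*\le2s\psi$. It follows that $\|[\Phi(\widetilde X)]\|_*\le3s\psi$, and

$$
\|[\widetilde\Phi_0]\|_*\le3s\psi+(m+1)n/s^2\le4s\psi.\tag{3.7}
$$

*Step 4: averaging.* A matrix of signs supported on the pairs at distance $t$ has norm at most $d_t$. Hence every $n\times n$ matrix $Z$ satisfies $\sum_{\operatorname{dist}(u,v)=t}|Z_{vu}|\le d_t\|Z\|_*$. Apply this to $[\widetilde\Phi_0]$ and take expectations, using (3.5)–(3.7). Apply it also to $Y-\Phi_0$, using (3.3). The sum in the lemma is then at most

$$
d_t\left(4(m+1)^{t+1}(c+3)+c+2\right)\frac ns
$$

for all large $n$. Since $s$ is arbitrary, the lemma follows. □

We can now compare arbitrary programs with polynomials in $W$. Let $W_\infty$ be the adjacency operator of the infinite $d$-regular tree, and let $\mu$ be its spectral measure at a vertex, the Kesten–McKay measure (McKay, 1981). For a continuous real function $\varphi$ on $[-d,d]$, the entries of $\varphi(W_\infty)$ depend only on the distance $j$. We denote them by $\varphi_j$.

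On the tree, the polynomials in $W_\infty$ of degree below $t$ give exactly those kernels that depend only on the distance and vanish at distances $t$ and above. Therefore, for $t\ge1$,

$$
\mathcal E_t(\varphi):=\min_{\deg p<t}\int(\varphi-p)^2\,d\mu=\sum_{j\ge t}d_j\varphi_j^2.\tag{3.8}
$$

By polynomial approximation and the girth condition, $\varphi(W)_{vu}\to\varphi_j$ uniformly over the pairs at any fixed distance $j\ge0$.

**Theorem 3.1** Assume (2.2). Let $\varphi$ be continuous on $[-d,d]$, and let $Y$ have cost at most $k$. Then

$$
\liminf_{n\to\infty}\frac1n\|\varphi(W)-Y\|_F^2\ge\frac12\,\mathcal E_{26hk}(\varphi).
$$

*Proof.* We may assume that the lower limit is finite and pass to a subsequence that attains it. Then $\|Y\|_F^2=O(n)$, so Lemma 3.3 applies to $Y$ and the program in Definition 2.2.

Fix $t_1\ge t_0=26hk$. Sum the inequality

$$
(\varphi(W)_{vu}-Y_{vu})^2\ge\varphi(W)_{vu}^2-2\|\varphi\|_\infty|Y_{vu}|
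$$

over the blocked pairs at distances $t_0,\dots,t_1$. Lemmas 3.2 and 3.3 give

$$
\|\varphi(W)-Y\|_F^2\ge\frac n2\sum_{t=t_0}^{t_1}d_t\varphi_t^2-o(n).
$$

Let $n\to\infty$ and then $t_1\to\infty$, and use (3.8). □

From now on we put $c_0=19hd$. This constant depends only on $d$ and $\lambda_0$.

**Theorem 3.2** Consider (2.2)–(2.3). The limit $\gamma=\lim n^{-1}\operatorname{tr}S^{-1}$ exists and is positive. If $Y$ has cost at most $k$, then

$$
\liminf_{n\to\infty}\frac{\eta^2}n\|S^{-1}-Y\|_F^2\ge\frac\gamma4\exp\left(-2c_0k/\sqrt\kappa\right).
$$

*Proof.* Take $\varphi(x)=1/(x^2+\eta^2)$. Define $r\in(0,1)$ and $\gamma$ by

$$
q(1-r)^2=\eta^2r,\qquad\gamma^{-1}=d(1-r)+\eta^2=(1-r)(q+r)/r .
$$

Let $x$ be the square-summable vector on the tree that equals $\gamma(-r/q)^i$ at distance $2i$ from a root and vanishes at odd distances. Then $W_\infty x$ equals $\gamma(1-r)(-r/q)^i$ at distance $2i+1$. A second multiplication shows that $(W_\infty^2+\eta^2I)x$ is the coordinate vector of the root.

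Hence $\varphi_{2i}=\gamma(-r/q)^i$ and $\varphi_{2i+1}=0$. In particular, $n^{-1}\operatorname{tr}S^{-1}\to\gamma$. As $t_0=26hk$ is even,

$$
\eta^2\mathcal E_{t_0}(\varphi)=\frac{\eta^2d\gamma^2r^{t_0}}{q(1-r^2)}=\frac{d\gamma r^{t_0}}{(1+r)(q+r)}\ge\frac{\gamma r^{t_0}}2 .
$$

Writing $r=e^{-\vartheta}$, we have $\vartheta\le2\sinh(\vartheta/2)\le\eta\le\sqrt2\,d/\sqrt\kappa$. Thus $r^{t_0}\ge\exp(-2c_0k/\sqrt\kappa)$, and Theorem 3.1 completes the proof. □

## 4. Krylov subspace acceleration

Krylov subspace methods and their inner–outer variants compute scalars from inner products, so the matrix they apply depends on $g$. We now show that a bounded number of such scalars does not affect the bound, however they are chosen. Throughout, $g$ has independent standard normal entries, and all sets of matrices are independent of $g$.

**Lemma 4.1** Fix $D$ and $\theta>0$. For each $n$, let $\mathcal T_n$ be a nonempty set of $n\times n$ matrices whose span has dimension at most $D$. Suppose that

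$$
\liminf_{n\to\infty}n^{-1}\|T_n-R_n\|_F^2\ge\theta
$$

whenever $T_n\in\mathcal T_n$ and $\operatorname{rank}R_n=o(n)$. Then, with probability tending to one, $\|Tg\|^2\ge\frac23\theta n$ for all $T\in\mathcal T_n$.

*Proof.* Put $\ell=\lfloor\sqrt n\rfloor$. For large $n$, the hypothesis implies that $\|T-R\|_F^2\ge0.9\,\theta n$ for all $T\in\mathcal T_n$ and all $R$ of rank at most $\ell+D^2$.

First fix $T$, and condition on at most $D^2$ linear functionals of $g$. Then $Tg$ is distributed as a fixed vector plus $T\Pi g'$, where $g'$ is standard normal and $\Pi$ is an orthogonal projector of corank at most $D^2$. The decreasing singular values of $T\Pi$ satisfy $\sum_{i>\ell}\sigma_i^2\ge0.9\,\theta n$. Hence there are weights

$$
0\le w_i\le\min\{\sigma_i^2,\ 0.9\,\theta n/\ell\},\qquad\sum_iw_i=0.9\,\theta n .
$$

Indeed, use the first $\ell$ indices if $\sigma_\ell^2\ge0.9\,\theta n/\ell$, and the remaining indices otherwise.

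We have $\|Tg\|^2\ge\sum_iw_i(\zeta_i+b_i)^2$ with independent standard normal $\zeta_i$ and constants $b_i$. For $x\ge0$,

$$
\mathbb E\,e^{-xw_i(\zeta_i+b_i)^2}\le(1+2xw_i)^{-1/2}\le e^{-xw_i+x^2w_i^2}.
$$

Since $\sum_iw_i^2\le(\theta n)^2/\ell$, Markov's inequality with $x=\ell/(20\theta n)$ gives the conditional bound

$$
\Pr\left(\|Tg\|^2\le0.8\,\theta n\right)\le e^{-\ell/400}.\tag{4.1}
$$

To make this uniform, replace $\mathcal T_n$ by an enumerated countable dense subset. Let $T_1,\dots,T_D$ span a space containing it, and put $V=[T_1g,\dots,T_Dg]$. For each index set $J$ with $|J|\le D$, cover $[-\sqrt{\theta n},\sqrt{\theta n}]^J$ by a grid of cubes of side $1/n$. There are $n^{O(D)}$ pairs consisting of a set $J$ and one of its cubes.

For each such pair, let $T_0$ be the first member of $\mathcal T_n$ for which $(T_0g)_J$ lies in the cube, if there is one. This choice depends only on the rows $J$ of $V$, which consist of at most $D^2$ linear functionals of $g$. By (4.1) and a union bound, with probability tending to one, all these choices satisfy $\|T_0g\|^2>0.8\,\theta n$.

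On this event, suppose that $\|Tg\|^2<\frac23\theta n$ for some $T\in\mathcal T_n$. Among the square submatrices of $V$ of order $\operatorname{rank}V$, choose one with the largest absolute determinant, and let $J$ be its row set. By Cramer's rule, every row of $V$ is a combination of the rows $J$ with coefficients of modulus at most one. Take a cube containing $(Tg)_J$ and its associated $T_0$. Every entry of $(T-T_0)g$ then has modulus at most $D/n$. For large $n$ this gives $\|T_0g\|^2\le0.8\,\theta n$, a contradiction. □

**Theorem 4.1** Consider (2.2)–(2.3) with $\kappa$ and $k$ fixed. Let $\mathcal X_n$ be nonempty sets of matrices whose spans have bounded dimension. Suppose that every sequence $X_n\in\mathcal X_n$ has cost at most $k$. Then, with probability tending to one, every $z=Xg$ with $X\in\mathcal X_n$ satisfies

$$
\eta\|z_*-z\|\ge\tfrac13\exp\left(-c_0k/\sqrt\kappa\right)\|z_*\|_S.\tag{4.2}
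$$

In particular, the relative error is at least (1.3) in both the Euclidean norm and the $S$-norm.

*Proof.* Adding a matrix of rank $o(n)$ does not change the cost. By Theorem 3.2, Lemma 4.1 therefore applies to the matrices $\eta(S^{-1}-X)$ with $\theta=\frac\gamma4\exp(-2c_0k/\sqrt\kappa)$. Also, $n^{-1}\|z_*\|_S^2=n^{-1}g^TS^{-1}g$ tends to $\gamma$ in probability, as its variance is $O(1/n)$. Since $\frac23\cdot\frac14>\frac19$, we obtain (4.2). The last assertion follows from $\eta\|\cdot\|\le\|\cdot\|_S$. □

Thus a fixed relative error $\varepsilon\le1/9$ requires

$$
k\ge\frac{\sqrt\kappa\,\log(1/\varepsilon)}{2c_0}.
$$

Conversely, $j$ steps of CG use at most $2djn$ transfers and have relative $S$-norm error at most $2\exp(-2j/\sqrt\kappa)$. The bound is therefore sharp up to the constant.

Theorem 4.1 applies to nested and flexible iterations with a bounded number of steps, as long as their computed scalars stay bounded. The matrix applied is then a polynomial of bounded degree in boundedly many scalars, so it ranges over a space of bounded dimension. For a fixed preconditioner, no bound on the scalars is needed.

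**Theorem 4.2** Consider (2.2)–(2.3). Let the preconditioners $M$ be nonsingular, not necessarily symmetric, with $\|M\|=O(1)$ and with $M^{-1}$ of cost at most $k$. Fix $j\ge1$ and put $K=M^{-1}S$. Then, with probability tending to one, every

$$
z\in\operatorname{span}\{M^{-1}g,\ KM^{-1}g,\ \dots,\ K^{j-1}M^{-1}g\}
$$

satisfies (4.2) with $k$ replaced by $j(k+2d)$.

*Proof.* The errors are $p(K)S^{-1}g$, where $\deg p\le j$ and $p(0)=1$. As in the preceding proof, it suffices to verify the hypothesis of Lemma 4.1 for the matrices $\eta p(K)S^{-1}$, with

$$
\theta=\tfrac\gamma4\exp\left(-2c_0j(k+2d)/\sqrt\kappa\right).
$$

If the polynomials $p_n$ have bounded coefficients, then $(I-p_n(K))S^{-1}$ has cost at most $j(k+2d)$, and Theorem 3.2 applies.

Suppose that the hypothesis fails. Along a subsequence we then have

$$
\|\eta p_n(K)S^{-1}-R_n\|_F^2\le\theta'n,\qquad\theta'<\theta,\qquad\operatorname{rank}R_n=o(n).
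$$

By the bounded case, the largest modulus $a_n$ of a coefficient of $p_n$ tends to infinity. Passing to a further subsequence, we may assume that $p_n/a_n\to p\ne0$.

Call a sequence of matrices *negligible* if, for each $\epsilon>0$, only $o(n)$ of its singular values exceed $\epsilon$ (cf. Tyrtyshnikov, 1996). Equivalently, it is the sum of a sequence of rank $o(n)$ and a sequence of norm $o(1)$. This property is preserved under sums and under multiplication by sequences of bounded norm.

The last display shows that $p_n(K)/a_n$ is negligible. By Lemma 3.1(a), for each $\epsilon>0$ and large $n$, every power $K^i$ with $i\le j$ is the sum of a matrix of bounded norm and one of rank at most $\epsilon n$. Hence $(p-p_n/a_n)(K)$ is negligible, and so is $p(K)$.

Write $p(x)=bx^ip_*(x)$ with $b\ne0$ and $p_*(0)=1$. Since $K^{-1}=S^{-1}M$ is bounded, $p_*(K)S^{-1}$ is negligible. This contradicts the bounded case for the fixed polynomial $p_*$. □

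Theorem 4.2 covers preconditioned CG, GMRES and restarted GMRES in exact arithmetic, started from zero. By observation (ii) of Section 2, its assumptions hold for every $M=LU$ whose factors have bounded level, bounded entries and bounded reciprocal pivots. The ordering and the numerical values of the factors are otherwise arbitrary.

## 5. Application to the AHSS iteration

Let $\mathcal L(\alpha,\beta)$ be the AHSS iteration matrix. We use the following facts from Bai & Golub (2007, Lemma 3.1 and Theorem 3.1). Its spectral radius is less than one. Each eigenvalue $\sigma^2$ of $C^{-1}S$ gives two eigenvalues $\lambda_\pm$ of $\mathcal L(\alpha,\beta)$, with

$$
\lambda_++\lambda_-=\frac{2\alpha(\alpha\beta-\sigma^2)}{(\alpha+1)(\alpha\beta+\sigma^2)},\qquad\lambda_+\lambda_-=\frac{\alpha-1}{\alpha+1}.\tag{5.1}
$$

The remaining eigenvalues equal $(\alpha-1)/(\alpha+1)$.

**Theorem 5.1** Consider (2.2)–(2.3). Let $\alpha,\beta>0$ and the symmetric positive-definite matrix $C$ depend on $n$ in any way. Suppose that a positive multiple of the matrix $M$ in (1.2) satisfies the assumptions of Theorem 4.2. Then

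$$
\liminf_{n\to\infty}\rho(\mathcal L(\alpha,\beta))\ge\exp\left(-c_0(k+2d)/\sqrt\kappa\right).
$$

On the other hand, the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is attained with $M$ a multiple of the identity.

*Proof.* Write $\rho=\rho(\mathcal L(\alpha,\beta))$. The eigenvalues of $M^{-1}S$ are $\nu=\alpha\sigma^2/(\alpha\beta+\sigma^2)$. By (5.1),

$$
\frac{4\nu}{\alpha+1}=(1-\lambda_+)(1-\lambda_-)\in\left[(1-\rho)^2,(1+\rho)^2\right].
$$

The standard CG estimate now shows that $j$ steps preconditioned by $M$ have relative $S$-norm error at most $2\rho^j$. Scaling $M$ does not change the Krylov subspace. Theorem 4.2 therefore gives

$$
2\rho^j\ge\tfrac13\exp\left(-c_0j(k+2d)/\sqrt\kappa\right)
$$

for each fixed $j$ and all large $n$. Take $j$th roots, let $n\to\infty$, and then let $j\to\infty$.

For the second assertion, take

$$
C=(d^2+2\eta^2)I-S,\qquad\alpha=\beta^{-1}=\tfrac12\left(\kappa^{1/2}+\kappa^{-1/2}\right).
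$$

Then $M$ is a multiple of $I$, and $\sigma^2\in[1/\kappa,\kappa]$. Hence $1+\sigma^2\le2\alpha\sigma$, so each pair in (5.1) is complex conjugate or a double root. It follows that

$$
\rho=\sqrt{\frac{\alpha-1}{\alpha+1}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\qquad\square
$$

On these problems, choosing $M$ as a product of triangular factors of the kind in observation (ii) improves on a diagonal $M$ by at most a constant factor in the rate. The choice $C=I$ still gives the fourth-root rate of Bai and Golub for the outer iteration. By Theorem 4.1, inner solvers of the class considered here must then spend the work that the outer iteration saves.

## 6. Further extensions

Consider the generalized saddle-point problem

$$
Ax\equiv\begin{bmatrix}\eta I&W\\-W&\eta I\end{bmatrix}x=\begin{bmatrix}0\\g\end{bmatrix}.\tag{6.1}
$$

Since $A^TA=\operatorname{diag}(S,S)$, the condition number of $A$ is at most $\kappa_A=\sqrt\kappa$.

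**Theorem 6.1** Assume (2.2), let $\mathcal X_n$ be as in Theorem 4.1, and let $x_*$ solve (6.1). With probability tending to one, every vector $x$ whose second block is $Xg$ for some $X\in\mathcal X_n$ satisfies

$$
\|x_*-x\|\ge\tfrac13\exp(-c_0k/\kappa_A)\|x_*\|.
$$

*Proof.* The blocks of $x_*$ are $-Wz_*$ and $\eta z_*$. Thus $\|x_*\|=\|z_*\|_S$ and $\|x_*-x\|\ge\eta\|z_*-\eta^{-1}Xg\|$. Apply Theorem 4.1 to the sets $\eta^{-1}\mathcal X_n$. □

For nonsymmetric positive-definite systems, the worst-case work in this class is therefore linear in the condition number. CG on the normal equations attains that order. Changing the sign of the second block row of (6.1) gives the same conclusion for symmetric indefinite systems.

Theorem 3.1 is not confined to inverses. A polynomial in $W$ of degree $t$ has cost at most $dt$. Conversely, by that theorem, a computation of cost $k$ cannot approximate any continuous function of $W$ with less than half the limiting mean-square error of the best polynomial of degree below $26hk$. This applies, for example, to rational approximations of matrix exponentials whose shifted systems are solved by graph-local iterations.

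## 7. Conclusion

On expanders of large girth, graph-local computations with bounded coefficients are no more efficient than polynomial iterations, up to a constant factor. In this class, the worst-case number of transfers per unknown is of order $\sqrt\kappa\log(1/\varepsilon)$ for symmetric positive-definite systems and Schur complements of bounded degree. For generalized saddle-point problems, it is of order $\kappa_A\log(1/\varepsilon)$. No choice of orderings, relaxation parameters, incomplete factors or inner iterations within the class changes these orders.

The results are asymptotic in $n$ for fixed $\kappa$, and the dimension required by the proof is very large. They make no claim about meshes in two or three dimensions, about coefficients that grow freely with $n$, or about orderings chosen from the residual. Nor do they cover long-range couplings charged at unit cost. An extension to those would be a lower bound for general linear circuits with bounded coefficients; see Valiant (1977) for the background to such problems.
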